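# A short proof of the maximum principle for systems of flows

Claude

*Autonomous unpublished manuscript*

We give a short proof of Sussmann's maximum principle for systems of flows. In this result the reference flow is differentiable along the optimal trajectory, and the variations and the terminal set are described by continuous maps differentiable at one point. We obtain the multiplier as a limit of Brouwer fixed points of explicit maps. The proof uses no separation theorem, linear or nonlinear, and no open mapping or implicit function theorem. One clause of the published statement, nontriviality of the multiplier at *every* time, is false in general. We prove it at the terminal time, and at all other times under a range condition that holds, for example, when the flow differentials are invertible. We give a counterexample for every differential and terminal cone violating that condition. All the other conclusions are proved as published.

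## 1 Introduction

Since the book of Pontryagin, Boltyanskii, Gamkrelidze and Mischenko [1], topological proofs of the maximum principle have had two halves. A fixed point argument shows that the first-order variations of an optimal control cannot fill up too many directions. Convex separation then produces the multiplier. Sussmann [2] used this scheme to prove a maximum principle in which flows take the place of differential equations, so that the dynamics may be non-Lipschitz or discontinuous.

The proof in [2] quotes a set separation theorem for approximating cones, and that theorem carries the difficulty. The exposition of Motta and Rampazzo [3] shows what it involves: a covering lemma deduced from Brouwer's theorem, a directional open mapping theorem, a non-separation theorem for strongly transversal cones, a comparison of two notions of transversality, and linear separation. For mathematical programming under similar regularity hypotheses, Halkin [4] proved a multiplier rule by means of an implicit function theorem based on Brouwer's theorem. Michel [5] later avoided the implicit function theorem; see Blot [6] for an account of both proofs and for an extension. In the arguments of this kind that we have seen, one builds a right inverse of the linearized problem in order to apply Brouwer's theorem, and finds the multiplier by a separate argument.

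Our aim is to remove both of these steps. Given a trial multiplier $p$, we switch on each variation in proportion to the amount by which $p$ violates the corresponding inequality. Optimality makes the resulting residual nonzero, so it can be normalized, and Brouwer's theorem gives a $p$ pointing opposite to its own residual. For this $p$, the sum of the squares of the violations is negligible. Apart from Brouwer's theorem, only the chain rule and the compactness of the sphere are needed.

The ingredients have well-known sources. Weights equal to the positive parts of violations appear in Nash's existence proof for equilibria [7]. Lemma 1 below is the classical acute angle lemma (cf. [8]). Multipliers arise as limits of normalized residuals in McShane's penalty proof for $C^1$ data [9]. The reduction to finitely many variations is the one used in [2], and subtracting the two approximating maps is also standard (cf. [3]). We have not found the combination presented here in the literature.

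Theorem 1 of [2] cannot be proved exactly as printed. Its conclusion (2) says that the multiplier vanishes at no time, whereas the proof given there establishes this only at the terminal time, and a singular flow differential can annihilate the multiplier earlier. Section 3 proves the theorem with this clause corrected. Section 4 shows that the correction is necessary, and Section 5 discusses the use of Brouwer's theorem.

## 2 Preliminaries on flows, cones, and fixed points

*Flows with costs.* Let $\Omega$ be a smooth manifold of dimension $n$, let $\Omega^\#=\mathbb R\times\Omega$, and let $(E,\preceq)$ be a totally ordered set. A *flow with cost* (a flow-augmentation pair in [2]) consists of possibly partially defined maps $\Phi_{t,s}$ from $\Omega$ to $\Omega$ and $c_{t,s}$ from $\Omega$ to $\mathbb R$, given for $s\preceq t$, such that the maps
$$\Psi_{t,s}(x_0,x)=(x_0+c_{t,s}(x),\,\Phi_{t,s}(x))$$
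satisfy $\Psi_{t,t}=\mathrm{id}$ and $\Psi_{t,s}\circ\Psi_{s,r}=\Psi_{t,r}$ for $r\preceq s\preceq t$.

*Differentials along a trajectory.* Let $\xi$ be a trajectory on an interval of $E$, so that $\xi(t)=\Phi_{t,s}(\xi(s))$. The flow with cost is *differentiable along $\xi$* if, for all $s\preceq t$ in that interval, $\Phi_{t,s}$ and $c_{t,s}$ are defined near $\xi(s)$ and differentiable at $\xi(s)$. Call their differentials $M_{t,s}$ and $m_{t,s}$. The differentials $M^\#_{t,s}$ of the maps $\Psi_{t,s}$ then satisfy
$$M^\#_{t,s}(v_0,v)=(v_0+m_{t,s}v,\;M_{t,s}v),\qquad M^\#_{t,s}M^\#_{s,r}=M^\#_{t,r},\tag{1}$$
the second identity being the chain rule.

*Maps on cones.* Convex cones contain $0$ and need not be closed. Let $\Gamma$ be a manifold-valued map defined on a relative neighborhood of $0$ in a convex cone $D\subseteq\mathbb R^\ell$. It *has differential $L$ at $0$* if $L$ is linear and, in a chart, $\Gamma(z)=\Gamma(0)+Lz+o(|z|)$ as $z\to0$ in $D$.

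**Definition 1.** A convex cone $C\subseteq T_y\Omega$ is a *Boltyanskii approximating cone* to $S\subseteq\Omega$ at $y\in S$ if $C=LD$, where $D\subseteq\mathbb R^\ell$ is a convex cone and $L$ is the differential at $0$ of a continuous map $\Gamma$, from a relative neighborhood of $0$ in $D$ into $S$, with $\Gamma(0)=y$. ◇

*Fixed points.* Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$. Brouwer's theorem [10] states that every continuous map from $B$ to $B$ has a fixed point.

**Lemma 1.** *If $f:B\to\mathbb R^d$ is continuous and nowhere zero, then $p\cdot f(p)\le0$ for some unit vector $p$.*

*Proof.* Take a fixed point $p$ of $-f/|f|$. Then $|p|=1$ and $p\cdot f(p)=-|f(p)|$. ◇

## 3 The main theorem

The data are a set $\mathcal U$ of controls, an initial state $\hat x\in\Omega$, a terminal set $S\subseteq\Omega$, and times $\hat a\preceq\hat b$ in $E$. Write $\hat I=\{t\in E:\hat a\preceq t\preceq\hat b\}$. We assume that

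(H1) each $\eta\in\mathcal U$ determines a flow with cost $(\Phi^\eta,c^\eta)$.

The *augmented reachable set* $\mathcal R\subseteq\Omega^\#$ consists of all the pairs $(c^\eta_{\hat b,\hat a}(\hat x),\Phi^\eta_{\hat b,\hat a}(\hat x))$ that are defined. We fix a control $\eta_*$, with trajectory $\xi_*(t)=\Phi^{\eta_*}_{t,\hat a}(\hat x)$ on $\hat I$, terminal point $\hat y=\xi_*(\hat b)$, and cost $\hat y_0=c^{\eta_*}_{\hat b,\hat a}(\hat x)$. We assume that

(H2) $\eta_*$ is optimal: $\hat y\in S$, and $y_0\ge\hat y_0$ whenever $(y_0,y)\in\mathcal R$ and $y\in S$;

(H3) $(\Phi^{\eta_*},c^{\eta_*})$ is differentiable along $\xi_*$, with differentials $M_{t,s}$, $m_{t,s}$, $M^\#_{t,s}$.

An *impulse vector* is a pair $(v^\#,t)$ with $t\in\hat I$ and $v^\#=(v_0,v)\in\mathbb R\times T_{\xi_*(t)}\Omega$.

**Definition 2.** A set $\mathcal V$ of impulse vectors is *variational* if, for every finite sequence $(v_1^\#,t_1),\dots,(v_k^\#,t_k)$ in $\mathcal V$, there is a continuous map $G$ from a relative neighborhood of $0$ in $\mathbb R^k_+=[0,\infty)^k$ into $\mathcal R$, with $G(0)=(\hat y_0,\hat y)$, whose differential at $0$ is $\varepsilon\mapsto\sum_j\varepsilon_jM^\#_{\hat b,t_j}v_j^\#$. ◇

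The remaining hypotheses are

(H4) $\mathcal V$ is a variational set of impulse vectors;

(H5) $C$ is a Boltyanskii approximating cone to $S$ at $\hat y$.

Assumptions (A1)–(A12) of [2] imply (H1)–(H5). In particular, Definition 9 of [2] provides a map $F(\varepsilon,x)$ in which the initial state also varies, and we take $G=F(\cdot,\hat x)$. The continuity of the reference flow near $\xi_*$, assumed in [2], is not needed.

**Theorem 1.** *Under (H1)–(H5), there exist a number $\omega_0$ and covectors $\omega(t)\in T^*_{\xi_*(t)}\Omega$, $t\in\hat I$, such that*

*(i) $\omega_0\ge0$;*

*(ii) $(\omega_0,\omega(t))\ne(0,0)$ for $t=\hat b$, and more generally for every $t\in\hat I$ such that*
$$\operatorname{Im}M_{\hat b,t}+C=T_{\hat y}\Omega;\tag{2}$$

*(iii) $\omega(s)=\omega(t)M_{t,s}-\omega_0m_{t,s}$ for all $s\preceq t$ in $\hat I$;*

*(iv) $\langle\omega(t),v\rangle-\omega_0v_0\le0$ for all $((v_0,v),t)\in\mathcal V$;*

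*(v) $\langle\omega(\hat b),u\rangle\ge0$ for all $u\in C$, that is, $-\omega(\hat b)$ lies in the polar of $C$.*

*Proof.* Use a chart centered at $\hat y$ and measure costs from $\hat y_0$, so that $(\hat y_0,\hat y)$ becomes the origin of $\mathbb R^{n+1}$. Let $\Gamma,D,L$ be as in Definition 1, let $e=(1,0)\in\mathbb R\times\mathbb R^n$, and put
$$W=\{M^\#_{\hat b,t}v^\#:(v^\#,t)\in\mathcal V\}\;\cup\;\{(0,-Lz):z\in D\}\;\cup\;\{e\}.$$
We will find a unit vector $p\in\mathbb R^{n+1}$ such that
$$p\cdot w\le0\quad\text{for all }w\in W.\tag{3}$$
Each of these inequalities defines a closed subset of the unit sphere. By compactness, it is enough to satisfy finitely many of them, say for $w_1,\dots,w_N$. We may assume that $w_j=M^\#_{\hat b,t_j}v^\#_j$ with $(v_j^\#,t_j)\in\mathcal V$ for $j\le k$, that $w_j=(0,-Lz_j)$ with $z_j\in D$ for $k<j<N$, and that $w_N=e$.

*The residual.* Take $G$ from Definition 2 (if $k=0$, take $G=0$). For small $\varepsilon\in\mathbb R^N_+$, define
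$$H(\varepsilon)=G(\varepsilon_1,\dots,\varepsilon_k)-\Big(0,\;\Gamma\Big(\sum_{k<j<N}\varepsilon_jz_j\Big)\Big)+\varepsilon_Ne.$$
This map is continuous, and
$$H(\varepsilon)=\sum_{j=1}^N\varepsilon_jw_j+o(|\varepsilon|).\tag{4}$$
Moreover, $H(\varepsilon)\ne0$ when $\varepsilon_N>0$. Otherwise $G(\varepsilon_1,\dots,\varepsilon_k)$ would be a point of $\mathcal R$ with state in $S$ and cost $\varepsilon_N$ below the optimum, contrary to (H2).

*The fixed point.* For $p$ in the unit ball $B$ of $\mathbb R^{n+1}$ and $\delta>0$, let
$$\lambda_j(p)=\max(p\cdot w_j,0),\qquad f_\delta(p)=\frac1\delta\,H\big(\delta\lambda_1(p)+\delta^2,\;\dots,\;\delta\lambda_N(p)+\delta^2\big).$$
The $\lambda_j$ are continuous and bounded on $B$, and all the arguments of $H$ are positive. So, for small $\delta$, the map $f_\delta$ is defined, continuous, and nowhere zero on $B$. By (4),
$$f_\delta(p)=\sum_j\lambda_j(p)w_j+o(1)\quad\text{as }\delta\downarrow0,\text{ uniformly on }B.$$
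Lemma 1 gives unit vectors $p_\delta$ with
$$0\;\ge\;p_\delta\cdot f_\delta(p_\delta)\;=\;\sum_j\lambda_j(p_\delta)^2+o(1).$$
Any cluster point $p$ of $p_\delta$ as $\delta\downarrow0$ is therefore a unit vector with $\lambda_j(p)=0$, that is, $p\cdot w_j\le0$, for every $j$. Hence (3) has a unit solution.

*The adjoint vector.* Regard a unit solution $p$ of (3) as a covector, and define
$$(-\omega_0,\omega(t))=p\,M^\#_{\hat b,t}.$$
By the first identity in (1), $\omega_0=-p\cdot e$ is independent of $t$. The second identity gives (iii). The inequalities (3), for the three kinds of elements of $W$, are exactly (iv), (v), and (i).

Finally, $(-\omega_0,\omega(\hat b))=p\ne0$. If $(\omega_0,\omega(t))=(0,0)$ for some $t$, then $\omega(\hat b)\neq0$, and (iii) and (v) show that $\omega(\hat b)$ is nonnegative on $\operatorname{Im}M_{\hat b,t}+C$. So (2) fails at $t$. This proves (ii). ◇

## 4 The nontriviality condition

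Conclusions (i), (iii), (iv), and (v) are those of [2]. The multiplier is also nonzero at every time, as asserted there, whenever $\omega_0>0$, or the flow differentials are invertible, or $C=T_{\hat y}\Omega$. The refraction example of [2], for instance, has invertible differentials. We now show that (2) cannot be replaced by any weaker condition involving only $M_{\hat b,t}$ and $C$.

We use *one-step systems*, meaning that $\Omega=\mathbb R^n$, $E=\{0,1\}$, $\hat a=0$, $\hat b=1$, and $\hat x=0$. The maps $\Phi^\eta_{1,0}$ and $c^\eta_{1,0}$ of such a system may be prescribed arbitrarily.

**Proposition 1.** *Let $M:\mathbb R^n\to\mathbb R^n$ be linear, and let $C$ be a convex cone with $\operatorname{Im}M+C\ne\mathbb R^n$. There is a problem satisfying all the hypotheses of Theorem 1 of [2], with terminal cone $C$ and $M_{\hat b,\hat a}=M$, in which (iii) and (iv) force $(\omega_0,\omega(\hat a))=(0,0)$.*

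*Proof.* The convex cone $\operatorname{Im}M+C$ is not the whole space, so some nonzero covector $q$ is nonnegative on it. Thus $qM=0$, and $q\ge0$ on $C$. Choose $h$ with $q(h)=1$. Consider the one-step system with $S=C$, controls $\eta=(\alpha,u)\in\mathbb R\times\ker q$, and
$$\Phi^\eta_{1,0}(x)=Mx+u-\alpha^2h,\qquad c^\eta_{1,0}(x)=\alpha.$$
If $\Phi^\eta_{1,0}(0)\in S$, applying $q$ gives $\alpha=0$. So $\eta_*=(0,0)$ is optimal. Its flow is linear, and $C$ approximates $S$ at $0$ by means of the identity map.

Let $\mathcal V=\{(v^\#,1):v^\#\in\mathbb R\times\ker q\}$. This set is variational, also in the sense of [2], as shown by the smooth maps
$$F(\varepsilon,x)=(\alpha,\;Mx+u-\alpha^2h),\qquad(\alpha,u)=\sum_j\varepsilon_jv_j^\#.$$
Since $\mathbb R\times\ker q$ is a subspace, (iv) forces $\omega_0=0$ and $\omega(1)\in\mathbb Rq$. Then (iii) gives $\omega(0)=\omega(1)M=0$. ◇

The smallest instance has $n=1$, $M=0$, and $S=\{0\}$: the control $\alpha$ costs $\alpha$ and sends every state to $-\alpha^2$. Collapsing maps of this kind occur naturally for discontinuous dynamics. The time-one map of $\dot x=-\operatorname{sgn}x$, for example, vanishes on $[-1,1]$.

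## 5 The role of Brouwer's theorem

Any proof of Theorem 1 must have the topological content of Brouwer's theorem, because Theorem 1 quickly yields the equivalent statement that there is no continuous retraction of the unit ball of $\mathbb R^n$ onto its boundary.

Indeed, suppose that $r$ is such a retraction, and extend it by the identity outside the ball. Put $g(\alpha,u)=\alpha^2r(u/\alpha^2)$ for $\alpha\ne0$, and $g(0,u)=u$. Then $|g(\alpha,u)-u|\le2\alpha^2$, so $g$ is continuous and has differential $(\alpha,u)\mapsto u$ at the origin. It vanishes only at the origin. Consider the one-step system with $S=C=\{0\}$, controls $\eta=(\alpha,u)\in\mathbb R\times\mathbb R^n$, and
$$\Phi^\eta_{1,0}(x)=x+g(\alpha,u),\qquad c^\eta_{1,0}(x)=\alpha.$$
Only the zero control reaches $S$, so it is optimal. The set of all impulse vectors at time $1$ is variational, with $G(\varepsilon)=(\alpha,g(\alpha,u))$ and $(\alpha,u)=\sum_j\varepsilon_jv_j^\#$. Hence (iv) forces $(\omega_0,\omega(1))=(0,0)$, contrary to (ii).

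For completeness, we recall the classical argument that derives Lemma 1 directly from calculus (cf. [11] for proofs of this type). Suppose that $f$ has no zero in $B$ and that $p\cdot f(p)>0$ on $\partial B$. Both properties survive a sufficiently close uniform approximation, so we may take $f$ smooth. Choose a smooth $\chi:B\to[0,1]$ that equals $1$ on $\partial B$ and vanishes wherever $p\cdot f(p)\le0$. Then $(1-\chi(p))f(p)+\chi(p)p$ has no zero, and its normalization $\rho$ is a smooth map from $B$ to $\partial B$ fixing $\partial B$ pointwise. Since $\det D\rho=0$, Stokes' formula gives
$$0=\int_Bd\rho_1\wedge\dots\wedge d\rho_d=\int_{\partial B}\rho_1\,d\rho_2\wedge\dots\wedge d\rho_d=\int_{\partial B}x_1\,dx_2\wedge\dots\wedge dx_d=\operatorname{vol}B,$$
a contradiction.
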